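# On the Boundary Between Tractable and Intractable Sum-Rate Maximization in OFDM Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine which classes of channels admit efficient sum-rate maximization in OFDM systems that treat interference as noise. For every class closed under copying and sufficiently weak coupling, one of two alternatives holds. If the optimal single-subcarrier sum rate is always concave in the power limits, gradient projection with a decreasing power price comes within ε of the global optimum, even when the sum rate itself is not concave. Its running time is polynomial in the input length, the largest received power-to-noise ratio and 1/ε. Otherwise, approximation within some constant factor is NP-hard, already for a fixed number of subcarriers that depends on the class. We locate the boundary exactly for channels with SNR at most S and total crosstalk at most α at each transmitter and receiver. The critical α is $1/(1+\sqrt{1+2S})$ for $S\le2.88$ and is asymptotic to $4/S$.**

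***Index Terms*—OFDM, sum-rate function, concavity conditions, time-sharing condition, complexity dichotomy.**

## I. Introduction

Links that share a set of subcarriers must divide their power with the other links in mind. Without crosstalk, water-filling maximizes the sum rate. With strong crosstalk, the problem is NP-hard [2], [3]. We ask where, between these extremes, the problem stops being tractable.

Previous work on weak crosstalk gives sufficient conditions. Tsiaflakis *et al.* [4] identify channels for which the problem can be solved in polynomial time. Yamamoto [5] and Chi *et al.* [1] give bounds on the channel gains that make the sum rate concave. For one carrier, conditions for a convex rate region are developed in [6] and turned into an algorithm in [7]. None of these conditions is shown to be necessary for tractability.

Yu and Lui [8] take another route. They show that the duality gap vanishes under a *time-sharing condition*, which makes the optimal value concave in the power limits. This alone does not give a polynomial-time algorithm, because evaluating the dual function still requires a nonconvex maximization on each subcarrier [9]. Chi *et al.* also point out that the condition is hard to characterize.

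We show that the time-sharing condition, imposed on each subcarrier separately, is the exact boundary for classes closed under copying and weak coupling. When it holds, a gradient projection method approaches the global optimum in time polynomial in the input length, the received power-to-noise ratios and the inverse accuracy. When it fails for even one network, weakly coupled copies of that network form instances that are NP-hard to approximate. We then find, at every SNR, the exact bound on total crosstalk that guarantees the condition for any number of users. The same bound is the exact threshold for concavity of the sum rate. In this family, therefore, the concavity studied in [1] accounts for all worst-case tractability unless P = NP.

## II. System Model and Problem Description

We use the model of [1], with $K$ users and $N$ subcarriers. On subcarrier $n$, let $g^n_{lk}\ge0$ be the gain from transmitter $l$ to receiver $k$, with $g^n_{kk}>0$, and let $\eta^n_k>0$ be the noise power. Logarithms are natural. The problem is

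$$\max_{p\ge0}\ \sum_{k,n}\log\Big(1+\frac{g^n_{kk}p^n_k}{\eta^n_k+\sum_{l\ne k}g^n_{lk}p^n_l}\Big)\quad\text{subject to}\quad\sum_np^n_k\le P_k^{\max}\ \ \forall k.\tag{1}$$

Define

$$x^n_k=\frac{g^n_{kk}p^n_k}{\eta^n_k},\qquad s^n_k=\frac{g^n_{kk}P_k^{\max}}{\eta^n_k},\qquad A^n_{kl}=\frac{g^n_{lk}\eta^n_l}{g^n_{ll}\eta^n_k}\ \ (l\neq k),\qquad A^n_{kk}=0.$$

Each subcarrier is then described by a *network* $G=(A,s)$, consisting of a crosstalk matrix $A\ge0$ and an SNR vector $s>0$. Any $N$ networks on $K$ users arise in this way. We say that $k$ *hears* $l$ with coefficient $A_{kl}$. The sum rate of $G$ on the box $B=\prod_k[0,s_k]$ is

$$R_G(x)=\sum_k\log(1+x_k/D_k),\qquad D_k=1+(Ax)_k.$$

With $e=Ah$, its derivatives are

$$\partial_lR_G=\frac1{D_l+x_l}-\sum_k\frac{A_{kl}x_k}{D_k(D_k+x_k)},\tag{2}$$

$$h^T\nabla^2R_G\,h=\sum_k\Big[\frac{e_k^2}{D_k^2}-\frac{(h_k+e_k)^2}{(D_k+x_k)^2}\Big].\tag{3}$$

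Vector inequalities are componentwise. The best sum rate under the power limits $x\in B$ is the continuous function

$$V_G(x)=\max_{0\le y\le x}R_G(y).$$

We say that $G$ satisfies the *time-sharing condition* if $V_G$ is concave on $B$. Concavity of $R_G$ implies this condition. The converse is false, as Section IV shows.

In statements about complexity, all data are rational, and $K$ and $N$ are part of the input unless specified. We write $\Gamma=\max\{1,\max_{k,n}(s^n+A^ns^n)_k\}$ for the bound on the received power-to-noise ratios.

## III. Channel Gain Conditions for Tractability

### A. The Case of Bounded Total Crosstalk

For $\alpha,S>0$, let $\mathcal W(\alpha,S)$ consist of all networks, of any size, in which every SNR is at most $S$ and every row and column of $A$ sums to at most $\alpha$. Put

$$\rho=\alpha S,\qquad E=1+\rho,\qquad T=1/\alpha.$$

Thus $\rho$ bounds the total interference-to-noise ratio that a user can receive or cause. For $u,v>0$, define the quadratic

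$$Q(D)=T\big(D^2-\rho(D-1)\big)-2E(D-1)-\frac{u(E-D)+v(D-1)}{\rho},$$

and consider the following conditions:

i) $Q(D)\ge D^4/u$ for all $D\in[1,E]$;

ii) $Q(E)\ge E^4/v$.

*Theorem 1:* The following are equivalent.

- (a) $R_G$ is concave for every $G\in\mathcal W(\alpha,S)$.
- (b) Every $G\in\mathcal W(\alpha,S)$ satisfies the time-sharing condition.
- (c) Conditions i) and ii) hold for some $u,v>0$.

They hold exactly when $\alpha\le\alpha^*(S)$, where the threshold $\alpha^*(S)$ determined by (c) satisfies

$$\alpha^*(S)=\frac1{1+\sqrt{1+2S}}\quad\text{for }S\le2.88,\qquad\frac4{S+31}\le\alpha^*(S)<\frac4S\quad\text{for all }S.\tag{4}$$

*Proof:* See Appendix A. ■

For fixed $\rho$, conditions i) and ii) are convex in $(T,u,v)$. Minimizing $T$ subject to them traces the whole threshold curve $(S,\alpha^*)=(\rho T,1/T)$ as $\rho$ ranges over $(0,4)$.

To compare with [1], take unit direct gains and noise powers, and budgets $S$. In condition v) of [1], set $a_m=2/(1+S)^2$ and all other $a_k,b_k$ equal to 2. The condition then forces every individual crosstalk coefficient to be at most $1/((K-1)(1+S))$. Theorem 1 allows a total of nearly $4/S$ at high SNR, distributed in any way.

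For $S\le2.88$, the threshold is the curve $2\alpha^2S+2\alpha=1$. This is the boundary of the symmetric two-user *quasi*-concavity condition that appears as (5) in [1] and originates in [2]. In this range that condition therefore gives full concavity, for any number of users.

### B. The Case of General Classes of Networks

Let $z^n_k=p^n_k/P_k^{\max}$. Write $F(z)$ for the objective of (1), $\Omega$ for its feasible set, and $\Pi_\Omega$ for Euclidean projection. Given $\varepsilon\in(0,1]$, set

$$\mu=\frac{\varepsilon}{3K},\qquad L=2K\Gamma^2,\qquad\Delta=\frac{\mu^4}{256KL^3},\qquad t_i=\max\{\Gamma-i\Delta,\ \mu\}.$$

Consider gradient projection with the decreasing power price $t_i$:

$$z^0=0,\qquad z^{i+1}=\Pi_\Omega\Big(z^i+\frac{\nabla F(z^i)-t_i\mathbf 1-\mu z^i}{L}\Big).\tag{5}$$

*Theorem 2:* Suppose that the network on every subcarrier satisfies the time-sharing condition. At the first $i$ with $t_i=\mu$, we have $F(z^i)\ge\max_\Omega F-\varepsilon$. This takes $O(K^8\Gamma^7\varepsilon^{-4})$ iterations. With suitable rounding, the running time is polynomial in the input length, $\Gamma$ and $1/\varepsilon$.

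*Proof:* See Appendix B. ■

For the converse, fix $G=(A,s)$ and $\delta>0$, and let $\bar s=\max_ks_k$. Let $\mathcal U(G,\delta)$ consist of the rational networks obtained in two steps:

1. Take a disjoint union of zero or more copies of $G$ and of isolated links with SNR at most $\bar s$.
2. Add crosstalk whose row and column sums are at most $\delta$.

*Theorem 3:* Let $G$ be any rational network that violates the time-sharing condition, and let $\delta>0$. There are constants $N$ and $c>0$, depending on $G$ and $\delta$, such that it is NP-hard to estimate the optimal value of (1) within $cK$ for systems of $N$ networks from $\mathcal U(G,\delta)$. This holds even if only one subcarrier has any crosstalk.

*Proof:* See Appendix C. ■

Call a class $\mathcal C$ of rational networks *open* if every $G\in\mathcal C$ has a $\delta>0$ with $\mathcal U(G,\delta)\subseteq\mathcal C$. For example, a class is open if it is defined by an upper bound on the SNRs and strict upper bounds on the row sums, column sums or spectral norm of $A$.

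*Theorem 4:* Restrict (1) to systems whose networks lie in an open class $\mathcal C$.

- If every member of $\mathcal C$ satisfies the time-sharing condition, the problem can be solved within $\varepsilon$ in time polynomial in the input length, $\Gamma$ and $1/\varepsilon$.
- Otherwise it is NP-hard to approximate within some constant factor, even with $N$ and $\Gamma$ bounded.

For the class $\mathcal W(\alpha,S)$, the first conclusion holds if $\alpha\le\alpha^*(S)$, and the second holds if $\alpha>\alpha^*(S)$.

*Proof:* The first alternative is Theorem 2. The second follows from Theorem 3, whose instances have bounded $\Gamma$ and optimal value at most $\bar sK$.

For $\alpha\le\alpha^*(S)$, apply Theorems 1 and 2. For $\alpha>\alpha^*(S)$, Theorem 1 gives $G\in\mathcal W(\alpha,S)$ with $V_G$ not concave. A violation of concavity survives small changes in $(A,s)$, so we may take $G$ rational with row and column sums below $\alpha$. Then $\mathcal U(G,\delta)\subseteq\mathcal W(\alpha,S)$ for small $\delta$, and Theorem 3 applies. ■

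Unless P = NP, an open class with bounded $\Gamma$ thus has a polynomial-time approximation scheme only if the single method (5) already solves it.

The proofs draw on several known ideas. The one-step estimate for (5) follows Nesterov [10], and following a decreasing penalty is a standard homotopy device [11]. Weakly coupling two-state gadgets to encode MAX-CUT is in the spirit of Sly [12]. Theorem 4 is analogous to the dichotomy for finite-valued constraint problems [13].

## IV. Examples

We illustrate the results with three exact calculations.

*The origin of the constant 4.* Let user 0 transmit at $x_0=S$, and let four silent users hear it with coefficient $1/S$ each, so that $\rho=4$. Take $h_0=1$ and $h_j=-1/S$ for the others. Then (3) equals $1/S^2-1/(1+S)^2>0$. By (4), this five-user network is asymptotically the worst among networks of all sizes.

*A nonconcave network covered by Theorem 2.* Consider a star with center 0 and $6^4$ leaves. All SNRs are 1, and the center and each leaf hear each other with coefficient $a=6^{-3}$. Then $\|A\|_2=1/6$, and $I=(Ax)_0$ ranges over $[0,6]$. With the center silent and the leaves at full power, $\partial_0^2R_G=1/48-1/49>0$, so $R_G$ is not concave.

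Where $I\le3$, (3) is at most $\|Ah\|^2-\|h+Ah\|^2/25\le0$. Where $I\ge2$, (2) gives $\partial_0R_G\le1/3-2/((1+a)(2+a))<0$. Maximizing over the power of the center, subject to its limit, therefore yields a function that is concave on $\{I\le3\}$ and equals $\sum_{j\ne0}\log(1+x_j)$ on $\{I\ge2\}$. This function is locally concave, hence concave on $B$. Maximizing also over the leaves shows that $V_G$ is concave.

*Optimality of sharing.* Chi *et al.* ask whether non-FDMA solutions are optimal in the concave regime. Suppose that all subcarriers carry the same $G\in\mathcal W(\alpha,S)$, with $\alpha\le\alpha^*(S)$. Averaging an optimal allocation over the subcarriers preserves optimality. By (2) and inequality (6) below, a silent user has $\partial_lR_G\ge1/E-\alpha>0$. The averaged optimum therefore has every user active on every subcarrier.

## V. Conclusion and Future Work

For open classes of networks, the time-sharing condition separates efficient global optimization from NP-hardness of approximation. Under bounds on SNR and total crosstalk, the separation occurs exactly at the concavity threshold.

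Three questions remain. Our running time is polynomial in $\Gamma$ and $1/\varepsilon$, and we do not know whether their logarithms suffice under the time-sharing condition. The number of subcarriers in Theorem 3 depends on the class, so the boundary for a prescribed small $N$ may differ. Finally, we have given no efficient test of the time-sharing condition for an individual network.

## Appendix A: Proof of Theorem 1

We need three lemmas. The first is also used in Appendix B.

*Lemma 1:* Let $\Omega\subset\mathbb R^d_+$ be compact and convex, and suppose $0\le y\le z\in\Omega$ implies $y\in\Omega$. Let $F$ be continuous, and suppose $W(z)=\max_{0\le y\le z}F(y)$ is concave on $\Omega$. Let $y$ maximize $W-\chi$ over $\Omega$, where $\chi$ is differentiable and $\lambda=\nabla\chi(y)>0$. Then $y$ maximizes $W(z)-\lambda^Tz$, and $W(y)=F(y)$. In particular, $y$ maximizes $F-\chi$.

*Proof:* For $z\in\Omega$ and $\theta\in(0,1]$, concavity and optimality give

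$$\theta\big(W(z)-W(y)\big)\le\chi(y+\theta(z-y))-\chi(y).$$

Dividing by $\theta$ and letting $\theta\to0$ proves the first claim. Choose $y'\le y$ with $F(y')=W(y)$. Then $W(y')\ge W(y)$, so the first claim gives $\lambda^Ty'\ge\lambda^Ty$. Hence $y'=y$. The last claim follows from $F\le W$. ■

*Lemma 2:* Suppose that $V_G$ is concave, $x\in B$, and $\nabla R_G(\theta x)>0$ for all $\theta\in[0,1]$. Then $\nabla^2R_G(x)\preceq0$.

*Proof:* Drop the subscript $G$. Let $U=\{w\in B:\nabla R(w)>0\}$. Let $C$ be the set of $w\in U$ at which the tangent plane of $R$ dominates $R$ on $B$. The set $C$ is closed in $U$, and it contains 0 because $R(y)\le\mathbf 1^Ty$. We show that it is open in $B$.

Let $\ell>0$ bound $\|\nabla^2R\|$ on $B$. For $w\in B$, let $y(w)$ maximize

$$V(y)-\nabla R(w)^Ty-\ell\|y-w\|^2$$

over $B$. The maximizer is unique, and so is continuous in $w$. If $w_0\in C$, the tangent plane at $w_0$ is increasing and therefore dominates $V$ as well. Thus $y(w_0)=w_0$, and $\nabla R(w)+2\ell(y(w)-w)>0$ for $w$ near $w_0$.

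For such $w$, Lemma 1 shows that $y(w)$ maximizes $R(y)-\nabla R(w)^Ty-\ell\|y-w\|^2$. This function is strictly concave and stationary at $w$, so $y(w)=w$. Lemma 1 now says that $w$ maximizes $V(y)-\nabla R(w)^Ty$ and that $V(w)=R(w)$. Hence $w\in C$.

By connectedness, $C$ contains the segment $[0,x]$, and therefore a neighborhood of $x$ in $B$. The Hessian is negative semidefinite at points of $C$ interior to $B$, and so at $x$ by continuity. ■

We record two consequences of the conditions. If $\rho\ge4$, then $Q(2)<0$, so i) implies $\rho<4$. Condition ii) reads $T(1+2\rho)\ge2E\rho+v+E^4/v$. Since $v+E^4/v\ge2E^2$, it implies

$$T\ge2E.\tag{6}$$

*Lemma 3:* If i) and ii) hold for some $u,v>0$, then $u,v$ can be chosen to satisfy also

iii) $Q(D)\ge D^4/\big(v+2\rho(E-D)\big)$ for all $D\in[1,E]$.

If $\rho\le0.8$, inequality (6) alone suffices for all three conditions to be met.

*Proof:* When $u=v$, condition i) implies the other two.

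Suppose first that $\rho\le0.8$ and (6) holds. Take $u=v=E^2$ and put $r=D/E\in[5/9,1]$. Since $Q$ increases with $T$, substituting $T=2E$ gives

$$Q(D)-D^4/u\ge E(E-D)(1+r+r^2+r^3-2Er).$$

As $2E\le3.6$, the last factor is at least $(r-\frac23)^2(r+\frac73)+\frac1{15}(r-\frac59)\ge0$.

Now let $0.8<\rho<4$. Decreasing $v$ increases $Q$, so we may take the least $v$ satisfying ii). Then ii) is an equality, and i) at $D=E$ forces $u\ge v$. Take the least $u$ satisfying i). We may assume $u>v$. Put

$$\Phi(D)=Q(D)-D^4/u\ge0,\qquad\text{so that}\quad\Phi(E)=E^4(1/v-1/u)>0.$$

If $\partial\Phi/\partial u=D^4/u^2-(E-D)/\rho$ were negative at every zero of $\Phi$ in $[1,E]$, then $u$ could be decreased. So there is a zero $D_0=E-t_0$ with $t_0>0$ and

$$u^2t_0\le\rho D_0^4.\tag{7}$$

Suppose $D_0=1$. Then $v<u\le1$ and $T=u+1/u$. Equality in ii) gives

$$(1+2\rho)(u+1/u)=2E\rho+v+E^4/v>2E\rho+u+(1+2\rho)/u,$$

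so $u>E$, which is false. Thus $D_0$ is an interior double zero, and comparing coefficients gives

$$\Phi(D)=(D-D_0)^2\Big(T-\frac{D^2+2DD_0+3D_0^2}u\Big).\tag{8}$$

The second factor decreases in $D$. Hence $\Phi(E-t)\ge(1-t/t_0)^2\Phi(E)$ for $0\le t\le\rho$.

Let $t_1=(u-v)/(2\rho)$ and $t=E-D$. For $t\ge t_1$, iii) follows from i). For $t<t_1$,

$$\frac{D^4}{v+2\rho t}-\frac{D^4}u\le\Phi(E)\Big(1-\frac t{t_1}\Big)\frac v{v+2\rho t}\le\Phi(E)\Big(1-\frac t{t_1}\Big)\Big(1-\frac{2\rho t}u\Big).$$

The right side is at most $(1-t/t_0)^2\Phi(E)$ if $t_1\le t_0/2$. The same is true if $u\le2\rho t_0$, since then both factors are at most $1-t/t_0$. In either case iii) holds. It remains to exclude the case $t_1>t_0/2$ and $u>2\rho t_0$.

In that case put $\tau=t_0/D_0$, so that $E=(1+\tau)D_0$. From (7),

$$4\tau^3(1+\tau)<1+1/\rho,\tag{9}$$

and $\rho>0.8$ gives $\tau<0.7$. Let $f(\tau)=\tau-1+4/(6+4\tau+\tau^2)$. This function is convex on $\tau\ge0$ with $f(0)<0$, so $f(\tau)/\tau$ is increasing. At $\tau=0.6$, $0.64$ and $0.7$, the ratio is below $0.095$, $0.135$ and $0.187$, respectively. In particular, $D_0f(\tau)<1$.

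By (8) and $\Phi(E)>0$, we have $Tu>D_0^2(6+4\tau+\tau^2)$. Using $\Phi'(D_0)=0$, the identity $2D_0-\rho=1+(1-\tau)D_0$, and (6), we obtain

$$2t_1=2E+\frac{4D_0^3}u-T(2D_0-\rho)<2E-T\big(1-D_0f(\tau)\big)\le2ED_0f(\tau).$$

Since $t_1>t_0/2$, this yields $2Ef(\tau)/\tau>1$. Each of the following cases contradicts it.

- If $\tau\le0.6$, then $E<5$, and $2Ef(\tau)/\tau<0.95$.
- If $0.6<\tau\le0.64$, then (9) gives $E<3.62$, and $2Ef(\tau)/\tau<0.98$.
- If $0.64<\tau<0.7$, then (9) gives $E<2.4$, and $2Ef(\tau)/\tau<0.9$. ■

We turn to the theorem. Given $u,v>0$, let $\varphi$ be the affine function with

$$\varphi(0)=u/\alpha,\qquad\varphi(S)=v/\alpha+S^2+2ES,$$

and put $\psi(D)=\alpha^2\varphi((D-1)/\alpha)$ for $D\in[1,E]$. Direct substitution gives

$$D^2-\psi(D)=\alpha Q(D).\tag{10}$$

We also use the following identity, valid for any number $\psi\in(0,D^2)$ and $x\ge0$:

$$\max_{e\in\mathbb R}\Big[\frac{e^2}{D^2}-\frac{e^2}\psi-\frac{(h+e)^2}{(D+x)^2}\Big]=-\frac{h^2}{\Psi(x,D,\psi)},\qquad\Psi(x,D,\psi)=x^2+2Dx+\frac{D^4}{D^2-\psi}.\tag{11}$$

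**(c) implies (a).** Choose $u,v$ as in Lemma 3. By (10) and i), $0<\psi(D)<D^2$. Conditions i) and iii) state that

$$\Psi(x,D,\psi(D))\le\varphi(x)$$

at $x=0$ and $x=S$, respectively. Since $\Psi$ is convex in $x$, the inequality holds on all of $[0,S]$. For $G\in\mathcal W(\alpha,S)$ and $x\in B$, every $D_k$ lies in $[1,E]$, so (3) and (11) give

$$h^T\nabla^2R_G\,h\le\sum_k\frac{e_k^2}{\psi(D_k)}-\sum_k\frac{h_k^2}{\varphi(x_k)}.\tag{12}$$

Because $\varphi$ is affine with $\varphi(0)>0$, the row-sum bound gives $\sum_lA_{kl}\varphi(x_l)\le\psi(D_k)/\alpha$. By the Cauchy–Schwarz inequality, as in the Schur test,

$$\frac{e_k^2}{\psi(D_k)}\le\frac1\alpha\sum_lA_{kl}\frac{h_l^2}{\varphi(x_l)}.$$

Summing over $k$ and using the column-sum bound shows that (12) is nonpositive.

**(a) implies (b).** Partial maximization preserves concavity.

**(b) implies (c).** Call $(G,x)$ *admissible* if $G\in\mathcal W(\alpha,S)$ has all SNRs equal to $S$, $x\in\{0,S\}^K$, and every user with $x_k=S$ either hears nobody or has $(Ax)_k=\rho$. For such a pair and $\theta\in[0,1]$, (2) gives

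$$\partial_lR_G(\theta x)\ge\frac1{1+\theta\rho+\theta S}\Big(1-\frac{\theta\rho}{1+\theta\rho}\Big)>0.$$

By (b) and Lemma 2, $\nabla^2R_G(x)\preceq0$ for every admissible pair.

Call $\phi>0$ *attainable at level* $\xi\in\{0,S\}$ if there are an admissible pair, a nonempty set $O$ of *outputs* and a direction $h$ such that:

- nobody hears the users in $O$;
- $x_k=\xi$ and $h_k=1$ for $k\in O$;
- $h^T\nabla^2R_G(x)h\ge-|O|/\phi$.

An isolated link shows that $(1+\xi)^2$ is attainable at level $\xi$.

Let $\phi_0,\phi_S$ be attainable at levels $0,S$, and let $\theta\in[0,1]$ be rational. For a suitable $m$, take disjoint copies of the corresponding pairs, with $(1-\theta)m$ outputs at level 0 and $\theta m$ at level $S$. Add $m$ new users at level $\xi$, each hearing every one of these outputs with coefficient $\alpha/m$. The resulting pair is admissible if $\xi=0$, or if $\xi=S$ and $\theta=1$. The new users can serve as its outputs.

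Put $D=1+\theta\rho$ and $\psi=\alpha^2((1-\theta)\phi_0+\theta\phi_S)$. Given $e\in\mathbb R$, multiply the directions in the two kinds of copies by $\alpha e\phi_0/\psi$ and $\alpha e\phi_S/\psi$. Give all new users a common direction value $h$. Every new user then has $e_k=e$, and the old users contribute at least $-me^2/\psi$ to (3). So (3) is at least $m$ times the bracket in (11), with $x=\xi$.

Taking $h=-e\ne0$ shows that $\psi\le D^2$. The choices $\theta=0$ and $\theta=1$ show that the suprema $a$ and $b$ of the values attainable at levels 0 and $S$ are finite. Equality $\psi=D^2$ is impossible, since $h=-e=1$ would then make every value attainable at level 0. By (11), $\Psi(\xi,D,\psi)$ is therefore attainable at level $\xi$. Consequently,

$$D^2-\psi\ge\frac{D^4}a,\qquad b>S^2+2ES,\qquad E^2-\alpha^2\phi_S\ge\frac{E^4}{b-S^2-2ES}.$$

Let $\phi_0\to a$ and $\phi_S\to b$, and extend to all $\theta$ by continuity. By (10), we obtain i) and ii) with $u=\alpha a$ and $v=\alpha(b-S^2-2ES)$.

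**The threshold.** Property (a) is preserved by decreasing $\alpha$ and by taking limits in $\alpha$, so it holds on an interval $(0,\alpha^*(S)]$. The bound $\rho<4$ gives $\alpha^*(S)<4/S$.

Inequality (6) is equivalent to $\alpha\le1/(1+\sqrt{1+2S})$, and also to $2\rho(1+\rho)\le S$. For $S\le2.88$ it forces $\rho\le0.8$, so it is sufficient by Lemma 3.

Finally, let $\alpha=4/(S+31)$ and $u=v=5$. Then $E<5$ and $T(1-\rho/4)=31/4$. Using $D-1\le D^2/4$, we get for $D\in[1,E]$

$$\frac{Q(D)}{D^2}\ge\frac{31}4-\frac52-\frac5{D^2}\ge\frac{D^2}5.$$

Thus i) and ii) hold. This proves (4) and completes the proof.

## Appendix B: Proof of Theorem 2

Let $W(z)=\max_{0\le y\le z}F(y)$. Up to rescaling of the coordinates, $W$ is the sum of the functions $V_G$ of the subcarriers, so it is concave. Define

$$F_t(z)=F(z)-t\mathbf 1^Tz-\tfrac\mu2\|z\|^2,\qquad W_t(z)=W(z)-t\mathbf 1^Tz-\tfrac\mu2\|z\|^2.$$

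By (3), each subcarrier's block of $\nabla^2F$ is a difference of two positive semidefinite matrices of norm at most $K\Gamma^2$. Hence $\|\nabla^2F_t\|\le L$. Put

$$\operatorname{gap}_t(z)=\max_\Omega F_t-F_t(z),\qquad\delta_0=\frac{\mu^3}{16L^2}.$$

We prove by induction that $\operatorname{gap}_{t_i}(z^i)\le\delta_0$. Initially the gap is zero, because $F(z)\le\Gamma\mathbf 1^Tz$.

Suppose that $t\ge\mu$ and $\operatorname{gap}_t(z)\le\delta_0$. Let $z^*$ maximize $W_t$ over $\Omega$. By Lemma 1, $W_t(z^*)=\max_\Omega F_t$. Strong concavity and $W_t\ge F_t$ give

$$\tfrac\mu2\|z-z^*\|^2\le W_t(z^*)-W_t(z)\le\operatorname{gap}_t(z),\tag{13}$$

so $2L\|z-z^*\|<\mu$.

Let $y$ maximize $W_t(\cdot)-L\|\cdot-z\|^2$ over $\Omega$. Comparison with $z^*$ shows that $\|y-z\|\le\|z^*-z\|$. Hence $t\mathbf 1+\mu y+2L(y-z)>0$, and Lemma 1 gives $W_t(y)=F_t(y)$. This equality lets us analyze the step as if $F$ were concave.

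The next iterate $z^+$ maximizes over $\Omega$ the model

$$F_t(z)+\nabla F_t(z)^T(w-z)-\tfrac L2\|w-z\|^2,$$

which lies between $F_t(w)-L\|w-z\|^2$ and $F_t(w)$. For $\theta\in[0,1]$, we therefore have

$$\begin{aligned}F_t(z^+)&\ge W_t(y)-L\|y-z\|^2\\&\ge W_t(z+\theta(z^*-z))-L\theta^2\|z^*-z\|^2\\&\ge F_t(z)+\big(\theta-2L\theta^2/\mu\big)\operatorname{gap}_t(z).\end{aligned}$$

The last line uses concavity of $W_t$ and (13). With $\theta=\mu/(4L)$,

$$\operatorname{gap}_t(z^+)\le\Big(1-\frac\mu{8L}\Big)\delta_0.$$

Since $0\le\mathbf 1^Tw\le K$ on $\Omega$, lowering $t$ by at most $\Delta$ increases the gap by at most $K\Delta=\mu\delta_0/(16L)$. This completes the induction.

On $\Omega$ we also have $\|w\|^2\le K$. When $t_i=\mu$, it follows that

$$F(z^i)\ge\max_\Omega F_\mu-\delta_0\ge\max_\Omega F-\tfrac32\mu K-\delta_0\ge\max_\Omega F-\varepsilon.$$

There are at most $\lceil\Gamma/\Delta\rceil$ iterations. Each evaluates a rational gradient and projects onto $K$ simplices. The induction leaves a margin of $\mu\delta_0/(16L)$, which absorbs rounding every coordinate of each iterate down to $O(\log(2KN\Gamma/\varepsilon))$ bits. This completes the proof.

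## Appendix C: Proof of Theorem 3

We use the following result [14], [15]. There is a constant $c_0>0$ such that it is NP-hard to estimate, within $c_0m$, the maximum cut size of an $m$-vertex graph of maximum degree 3. Write $R,V$ for $R_G,V_G$.

**Step 1: A price at which $G$ has two optimal states.** Suppose that $R(x)-\lambda^Tx$ has a unique maximizer $x(\lambda)$ on $B$ for every $\lambda>0$. By Danskin's theorem [16], its maximum $d(\lambda)\ge0$ is then differentiable for $\lambda>0$, with gradient $-x(\lambda)$.

Fix $w\in B$ with $w>0$, and let $\mu>0$. The function $d(\lambda)+\lambda^Tw$ attains its minimum over $\lambda\ge\mu\mathbf 1$. At the minimizer $x(\lambda)\le w$, with equality in each coordinate where $\lambda_k>\mu$. Thus

$$d(\lambda)+\lambda^Tw=R(x(\lambda))+\lambda^T(w-x(\lambda))\le V(w)+\mu\mathbf 1^Tw.$$

Also $V(w)\le d(\lambda)+\lambda^Tw$ for all $\lambda>0$. Hence $V(w)=\inf_{\lambda>0}[d(\lambda)+\lambda^Tw]$ for $w>0$. By continuity $V$ is concave on $B$, a contradiction.

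So for some $\lambda>0$, the function $H(x)=R(x)-\lambda^Tx$ has more than one maximizer. Let $\mathcal M$ be the set of maximizers and $H^*$ the maximum. By (2), $\lambda_k\ge1$ forces $x_k=0$ on $\mathcal M$. We may therefore assume $\lambda\le\mathbf 1$ without changing $\mathcal M$.

Choose a user $o$ whose power is not constant on $\mathcal M$. Then $0<\lambda_o<1$. Write the least and greatest values of $x_o$ on $\mathcal M$ as $\bar x-r$ and $\bar x+r$, with $r>0$.

**Step 2: An edge gadget.** Take two links of SNR $\bar s$. Let the first hear the second with a rational coefficient $\gamma$, where $0<\gamma\le\min\{\delta,1\}/2$. Under external interference $J=(J_1,J_2)$, their sum rate is

$$R_e(y;J)=\log(1+J_1+\gamma y_2+y_1)+\log\frac{1+J_2+y_2}{1+J_1+\gamma y_2}-\log(1+J_2).$$

For $J$ near 0, the middle term has positive first derivative and negative second derivative in $y_2$. The Hessian in $y$ is therefore negative definite.

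Let $\bar y=(\bar s/2,\bar s/2)$ and $\nu=\nabla_yR_e(\bar y;0)\in(0,1)^2$. Define

$$Y(J)=\max_{y\in[0,\bar s]^2}\big[R_e(y;J)-\nu^Ty\big].$$

By the implicit function theorem, the maximizer is interior and $Y$ is smooth for $J$ near 0. The substitution $y_2'=y_2+J_2$ gives, for such $J$,

$$Y(J_1,J_2)=Y(J_1-\gamma J_2,0)+\nu_2J_2-\log(1+J_2).$$

Moreover $Y(J_1,0)\ge R_e(\bar y;J_1,0)-\nu^T\bar y$, with equality at $J_1=0$. Therefore

$$\kappa:=\partial_1^2Y(0)\ge\partial^2_{J_1}R_e(\bar y;0)>0.$$

The quadratic term of the Taylor expansion of $Y$ at 0 is thus the convex form

$$q(J_1,J_2)=\tfrac\kappa2(J_1-\gamma J_2)^2+\tfrac12J_2^2.$$

**Step 3: Encoding a graph on one subcarrier.** Given a graph with $m$ vertices and maximum degree 3, orient its edges arbitrarily. Take one copy of $G$ for each vertex $i$, with powers $x^i$, and one gadget for each edge $(i,j)$. The two receivers of that gadget hear user $o$ of copies $i$ and $j$, respectively, with a small rational coefficient $\beta\le\delta/3$. This network lies in $\mathcal U(G,\delta)$ and has $K=O(m)$ users.

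Charge the prices $\lambda$ in the copies and $\nu$ in the gadgets, and put $\xi_i=x^i_o-\bar x$. After its own powers are optimized, the gadget for $(i,j)$ contributes

$$Y(\beta x^i_o,\beta x^j_o)=b_0+b_1x^i_o+b_2x^j_o+\beta^2q(\xi_i,\xi_j)+O(\beta^3),$$

where $b_0,b_1,b_2$ do not depend on the edge, and $b_1,b_2=O(\beta)$. For each edge, add $b_1$ and $b_2$ to the prices of user $o$ in copies $i$ and $j$. This cancels the linear terms. For small $\beta$, all prices remain in $(0,1]$.

Let $\Lambda$ be the maximum of the sum rate minus the total charge. Then

$$\Lambda=C_1+\max_{x^1,\dots,x^m\in B}\Big[\sum_i\big(H(x^i)-H^*\big)+\beta^2\sum_{(i,j)}q(\xi_i,\xi_j)\Big]+O(\beta^3m).\tag{14}$$

Here and below, $C_1,C_2,C_3$ are linear combinations of the numbers of vertices and edges, with coefficients independent of the graph.

Let $q^*$ be the maximum of $\sum_{(i,j)}q(\xi_i,\xi_j)$ over $[-r,r]^m$. By convexity it is attained on $\{-r,r\}^m$. The form $q$ is even and $q(r,-r)-q(r,r)=2\kappa\gamma r^2$, so

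$$q^*=C_2+2\kappa\gamma r^2\,\mathrm{MC},$$

where MC is the maximum cut size. Choosing each $x^i\in\mathcal M$ with $\xi_i=\pm r$ shows that the maximum in (14) is at least $\beta^2q^*$.

For an upper bound, project each $\xi_i$ onto $[-r,r]$. Since degrees are at most 3, this changes the sum of the $q$ terms by at most $\ell\sum_i\operatorname{dist}(\xi_i,[-r,r])$, where $\ell$ is independent of $\beta$ and of the graph. The maximum in (14) is therefore at most $\beta^2(q^*+m\,\omega(\beta))$, where

$$\omega(\beta)=\max_{x\in B}\Big[\frac{H(x)-H^*}{\beta^2}+\ell\operatorname{dist}\big(x_o-\bar x,[-r,r]\big)\Big]\ge0.$$

As $\beta\to0$, every limit point of the maximizers in this expression lies in $\mathcal M$, where the distance vanishes. Hence $\omega(\beta)\to0$. With $\zeta=2\kappa\gamma r^2\beta^2$, we conclude that

$$|\Lambda-C_3-\zeta\,\mathrm{MC}|\le o(\beta^2)\,m,$$

uniformly over graphs.

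Fix $\beta$ so that this error is at most $\zeta c_0m/5$. Only finitely many price values occur, whatever the graph. Replace them by rationals in $(0,1]$ so that $\Lambda$ changes by at most $\zeta c_0m/5$. Let $\pi_k$ be the resulting price of user $k$, and $s_k$ its SNR.

**Step 4: Replacing prices by subcarriers.** Place this network on subcarrier 1. Add $N-1$ subcarriers without crosstalk, on which user $k$ has SNR $\pi_ks_k\le\bar s$. These networks also lie in $\mathcal U(G,\delta)$.

If user $k$ uses $x_k$ on subcarrier 1, its remaining budget is best divided equally. It then earns

$$(N-1)\log\Big(1+\frac{\pi_k(s_k-x_k)}{N-1}\Big),$$

which is within $\bar s^2/(2(N-1))$ of $\pi_k(s_k-x_k)$. For a large constant $N$, the optimal value of (1) is thus within $\zeta c_0m/5$ of $\Lambda+\sum_k\pi_ks_k$.

Choose $c$ so that $cK\le\zeta c_0m/5$. The four errors total at most $\frac45\zeta c_0m$. Using fixed rational approximations of $\zeta$ and of the coefficients of $C_3$, an estimate of the optimal value within $cK$ therefore determines MC within $c_0m$. The construction takes polynomial time. This completes the proof.

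## References

[1] J. Chi, J. Kim, Y. Ha, and H.-W. Lee, "On the concavity of the sum-rate function in OFDM systems," *IEEE Commun. Lett.*, vol. 18, no. 9, Sep. 2014.

[2] S. Hayashi and Z.-Q. Luo, "Spectrum management for interference-limited multiuser communication systems," *IEEE Trans. Inf. Theory*, vol. 55, no. 3, pp. 1153–1175, 2009.

[3] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, pp. 57–73, 2008.

[4] P. Tsiaflakis, C. W. Tan, Y. Yi, M. Chiang, and M. Moonen, "Optimality certificate of dynamic spectrum management in multi-carrier interference channels," in *Proc. IEEE ISIT*, 2008.

[5] D. Yamamoto, *Convexity Analysis and Splitting Algorithm for the Sum-Rate Maximization Problem*. Graduate School of Informatics, Kyoto University, 2010.

[6] R. L. G. Cavalcante, T. Piotrowski, and S. Stańczak, "Cellular, cell-less, and everything in between: A unified framework for utility region analysis in wireless networks," arXiv:2507.23707, 2025.

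[7] H. Kuroda and R. L. G. Cavalcante, "Sum-rate maximization via convex optimization using subgradient projections onto nonlinear spectral radius constraint sets," arXiv:2602.21592, 2026.

[8] W. Yu and R. Lui, "Dual methods for nonconvex spectrum optimization of multicarrier systems," *IEEE Trans. Commun.*, vol. 54, no. 7, pp. 1310–1322, 2006.

[9] Y. Zhao and G. J. Pottie, "Optimal spectrum management in multiuser interference channels," arXiv:1102.3758, 2011.

[10] Yu. Nesterov, "Gradient methods for minimizing composite functions," *Math. Program.*, vol. 140, pp. 125–161, 2013.

[11] L. Xiao and T. Zhang, "A proximal-gradient homotopy method for the sparse least-squares problem," *SIAM J. Optim.*, vol. 23, no. 2, pp. 1062–1091, 2013.

[12] A. Sly, "Computational transition at the uniqueness threshold," in *Proc. IEEE FOCS*, 2010.

[13] J. Thapper and S. Živný, "The complexity of finite-valued CSPs," *J. ACM*, vol. 63, no. 4, 2016.

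[14] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoret. Comput. Sci.*, vol. 237, pp. 123–134, 2000.

[15] P. Berman and M. Karpinski, "On some tighter inapproximability results," in *Proc. ICALP*, 1999.

[16] D. Bertsekas, *Nonlinear Programming*. Belmont, MA, USA: Athena Scientific, 1999.
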